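# The Price of a Weak Simulator for Learning Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Hu, Xu and Zhang showed that a contractive mean-field game can be learned from a *weak simulator*, which accepts only empirical distributions of $N$ players. Their guarantee contains an error of order $1/\sqrt N$ that further sampling does not reduce. This paper determines the cost of removing that error when each agent interacts with $M$ randomly matched opponents, as in their auction model. For $N<M$, no algorithm is consistent. For $N\ge M$, the equilibrium can be learned at the rate $\epsilon^{-2}$, but every algorithm pays an additional factor $e^{\Omega(\Psi)}$. Here $\Psi$ is an explicit function of $M$, $N$, $\epsilon$ and the number of states, with four regimes. Once $N/M$ exceeds an absolute constant, an algorithm attains $e^{O(\Psi)}$, up to polynomial factors. In large state spaces the exponent grows from $M^2/N$ at low accuracy to $\sqrt{M^3/N}$ at high accuracy. The analysis also extends the Coppersmith–Rivlin theorem to simplices of every dimension.

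## 1. Introduction

**Motivating example.** An ad exchange maintains a simulator of its market. A simulated bidder competes with $M$ rivals drawn at random from the population, but the simulator can be loaded only with populations of $N$ bidders. The real market is far larger. Its equilibrium may put mass below $1/N$ on many budget levels, so that no admissible input resembles it. How large must $N$ be, and how many runs are needed, to learn this equilibrium?

**Our work.** We answer this question in the general mean-field game (GMFG) framework of Guo, Hu, Xu and Zhang [11], under their assumptions. For a game with $n$ states and an accuracy $\epsilon\in(0,1)$, put
$$\rho=M/N,\qquad \bar n=\min\{n,N\},\qquad \lambda=\min\{M,\lceil\log(1/\epsilon)\rceil\},$$
$$\Psi(\epsilon)=\psi(\lambda):=\rho^2\bar n+\rho\sqrt{\bar n\lambda}+(\rho\lambda)^{3/4}\bar n^{1/4}+\rho\lambda. \tag{1}$$
We show that the minimax sample complexity is $\epsilon^{-2}e^{\Theta(\Psi(\epsilon))}$, up to a polynomial factor that involves neither $\epsilon$ nor $N$ (Theorems 1 and 3). The lower bound holds for all $N\ge M$. The matching upper bound holds for $N\ge C_0M$, with $C_0$ an absolute constant.

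Thus the term $\tilde O(1/\sqrt N)$ in [11, Appendix C] can be removed exactly when $N\ge M$. Removing it can take exponentially many samples, even if the game has a dominant action and its dynamics ignore the population.

**Related works.** Later guarantees for learning with $N$ agents, such as [14], retain an $O(1/\sqrt N)$ bias. Yardim, Goldman and He [15] prove lower bounds for the opposite transfer, in which a mean-field policy is deployed among $N$ players. Huang, He and Krause [12] prove an exponential sample lower bound for mean-field control. Chassagneux, Szpruch and Tse [6] reduce particle bias to any fixed order by extrapolating in the number of particles. Here that number is fixed.

Our analysis compares the maximum of a degree-$M$ polynomial on the simplex with its maximum on the grid of mesh $1/N$. On an interval, Coppersmith and Rivlin [7] showed that the worst ratio is $e^{\Theta(M^2/N)}$ for $M\le N\le M^2$. On the simplex, de Klerk, Laurent and Parrilo [9] obtained dimension-free estimates with the constant $\binom{2M-1}{M}M^M$; see also [2]. De Klerk, Laurent and Sun [10] analyze the grid by sampling without replacement. Becker et al. [1] treat product sets by correlating random samples and extrapolating in the correlation parameter, as we do with a different sampling scheme.

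In unbounded dimension, the threshold $N\asymp M^3$ for a bounded ratio can be read off from quantum query complexity. Zhandry's small-range distributions [16] give one direction, and the collision algorithm of Brassard, Høyer and Tapp [4] gives the other. Our hard polynomials borrow the two-stage design of [4], along with amplitude amplification and the small-error tradeoff of [5]. To our knowledge, the sharp exponent below this threshold, its dependence on $n$ and $\epsilon$, and the consequences for learning are new.

**Notations.** Let $\Delta_n$ be the probability simplex on $n$ symbols, and $\mathbf{Emp}_J=\{x\in\Delta_n: Jx\in\mathbb Z^n\}$. Write $\|f\|=\max_{\Delta_n}|f|$, $\|f\|_J=\max_{\mathbf{Emp}_J}|f|$ and $x(I)=\sum_{i\in I}x_i$. For vectors, $\|\cdot\|_1$ is the $\ell_1$ norm. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\lesssim,\asymp$ hide such constants.

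Let $\mathcal H_m$ be the set of functions
$$f(x)=\mathbb E\,h(X_1,\dots,X_m),\qquad X_1,\dots,X_m\overset{\text{i.i.d.}}{\sim}x,\quad |h|\le1 .$$
These sets are compact, convex, symmetric and increasing in $m$, and $\mathcal H_m\cdot\mathcal H_{m'}\subseteq\mathcal H_{m+m'}$. Members of $\mathcal H_m$ are $m$-Lipschitz in $\ell_1$. Every polynomial of degree at most $m$ on $\Delta_n$ is a multiple of a member. We identify $[0,1]$ with $\Delta_2$.

## 2. Framework of matching games

### 2.1 Background: GMFG and the weak simulator

Let the state space $\mathcal S$ and the action space $\mathcal A$ be finite subsets of Euclidean spaces, with $n=|\mathcal S|\ge2$ and $|\mathcal A|\ge2$. A population distribution $\mathcal L$ on $\mathcal S\times\mathcal A$ determines a Markov decision process. It has transitions $P(\cdot|s,a,\mathcal L)$, random rewards in $[0,1]$ with means $r(s,a,\mathcal L)$, and discount factor $\gamma\in(0,1)$. Its value functions are denoted $V^\pi_{\mathcal L}$, $V^\star_{\mathcal L}$ and $Q^\star_{\mathcal L}$.

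As in [11, Section 4.1], let $\Gamma_1(\mathcal L)$ be the policy that is uniform on the maximizers of $Q^\star_{\mathcal L}(s,\cdot)$. If $\mu$ is the state marginal of $\mathcal L$, let
$$\Gamma_2(\pi,\mathcal L)(s',a')=\pi(a'|s')\sum_{s,a}\mu(s)\pi(a|s)P(s'|s,a,\mathcal L).$$
Distributions are compared in the Wasserstein distance $W_1$, and policies in $\max_sW_1(\pi(s),\pi'(s))$. We fix $d\in(0,1)$ and adopt the assumptions of [11].

**Assumption 1.** $\Gamma_1$ is $d_1$-Lipschitz.

**Assumption 2.** $\Gamma_2$ is $d_2$-Lipschitz in $\pi$ and $d_3$-Lipschitz in $\mathcal L$, and $d_1d_2+d_3\le d$.

Each policy then has a unique stationary population $\mathcal L^\pi=\Gamma_2(\pi,\mathcal L^\pi)$. We call $(\pi,\mathcal L)$ an *$\epsilon$-Nash equilibrium* ($\epsilon$-NE) if
$$\max_s\big(V^\star_{\mathcal L^\pi}(s)-V^\pi_{\mathcal L^\pi}(s)\big)\le\epsilon\qquad\text{and}\qquad\|\mathcal L-\mathcal L^\pi\|_1\le\epsilon .$$
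Let $d_{\min}$ and $\kappa d_{\min}$ be the smallest and largest distances between distinct points of $\mathcal S\times\mathcal A$. Then
$$\tfrac12d_{\min}\|\mathcal L-\mathcal L'\|_1\le W_1(\mathcal L,\mathcal L')\le\tfrac12\kappa d_{\min}\|\mathcal L-\mathcal L'\|_1. \tag{2}$$

**Weak simulator oracle** [11, Section 6]. A query is a triple $(s,a,\mathcal L)$ with $\mathcal L\in\mathbf{Emp}_N$. The answer is a fresh sample of the next state and the reward at $(s,a,\mathcal L)$.

### 2.2 Matching games

**Definition 1.** A GMFG is a *matching game of order $M$* if its next state and reward are generated as follows. First, $M$ opponents are drawn independently from $\mathcal L$. Then the next state and reward are drawn from a fixed kernel that depends on $(s,a)$ and on the opponents' state-action pairs.

In such a game, $P(s'|s,a,\cdot)$ and $r(s,a,\cdot)$ belong to $\mathcal H_M$. The repeated auction of [11, Section 2.3] with groups of $M+1$ bidders is an example, after rescaling rewards.

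The oracle evaluates the mean-field kernel at an empirical distribution. Hence opponents are drawn with replacement and are not reported to the learner. Our lower bounds concern this oracle.

**Definition 2.** $T^\star(\epsilon)$ is the least $T$ for which some adaptive randomized algorithm, using at most $T$ queries, outputs an $\epsilon$-NE with probability at least $3/4$ in every matching game of order $M$ satisfying Assumptions 1 and 2.

## 3. Lower bounds for matching games

**Theorem 1 (Lower bounds for the weak simulator).**

(a) If $N<M$, then $T^\star(\epsilon)=\infty$ for all sufficiently small $\epsilon$.

(b) If $N\ge M$ and $\epsilon\le e^{-6}$, then
$$T^\star(\epsilon)\ge c\,\epsilon^{-2}e^{c\Psi(\epsilon)}.$$
This holds even for games with known dynamics and $d_1=d_3=0$.

(c) If moreover $n\ge3$ and $\epsilon\le(d/(2\kappa M))^2$, the same bound holds for games with known rewards and with action gap $1$ at every $\mathcal L$.

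In each part, the hard instances also prevent estimation of the equilibrium distribution to within $\epsilon$ in $\ell_1$. By (2), the bounds therefore apply to the $W_1$ criterion used in [11]. Part (c) shows that the difficulty does not come from small action gaps.

The exponent has four regimes.

| Range of $\lambda$ | Order of $\Psi$ |
|---|---|
| $\lambda\le\rho^2\bar n$ | $\rho^2\bar n$ |
| $\rho^2\bar n\le\lambda\le\rho\bar n$ | $\rho\sqrt{\bar n\lambda}$ |
| $\rho\bar n\le\lambda\le\bar n/\rho$ | $(\rho\lambda)^{3/4}\bar n^{1/4}$ |
| $\bar n/\rho\le\lambda$ | $\rho\lambda$ |

**Remark 1.** With two states, $\epsilon^{-2}e^{\Theta(\Psi)}$ behaves like $\epsilon^{-2-\Theta(M/N)}$ until $\epsilon$ reaches $e^{-M}$. With $n\ge N$ states, $\Psi\asymp M^2/N+M\sqrt{\lambda/N}$. The exponent is then bounded exactly when $N\gtrsim M^2\lambda$. So the required population grows from $M^2$ to $M^3$ as the accuracy increases.

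## 4. Naive estimator and extrapolation techniques

### 4.1 Naive estimator and its issue

To evaluate a polynomial $g$ at a point $y$ outside $\mathbf{Emp}_J$, one may draw $J$ independent players from $y$ and query their empirical distribution $Y$. This is biased, because a simulated agent can meet the same player twice. For example, if $g(x)=\sum_ix_i^2$, then
$$\mathbb E\,g(Y)=g(y)+(1-g(y))/J.$$

### 4.2 Removing the bias

Draw the players from a Pólya urn [3] with reinforcement $u\ge0$:
$$\mathbb P(X_{k+1}=i\mid X_1,\dots,X_k)=\frac{y_i+u\,\#\{l\le k:X_l=i\}}{1+ku}. \tag{3}$$
Let $Y$ be the empirical distribution of $X_1,\dots,X_J$, and put $R(u)=\mathbb E\,g(Y)$. Then $|R(u)|\le\|g\|_J$ for all $u\ge0$.

In the example, the bias becomes $(1-g(y))(u+1/J)/(1+u)$. It vanishes at the infeasible value $u=-1/J$. The same value works for every polynomial.

**Lemma 1.** Let $\deg g\le m$, where $1\le m\le J$. Then $R(u)=p(u)/\prod_{k=1}^{m-1}(1+ku)$ for a polynomial $p$ of degree at most $m-1$, and this rational function satisfies
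$$R(-1/J)=g(y).$$
If $g\in\mathcal H_m$, then $|R(u)|\le\prod_{k=1}^{m-1}\frac{1+k|u|}{|1+ku|}$ for complex $u$.

The problem is now an extrapolation in one variable, whatever the dimension.

**Lemma 2.** Let $1\le m\le J$.

(a) If $\deg g\le m$, then $\|g\|\le\exp\big(2\sqrt{m^3/J}\big)\|g\|_J$.

(b) If $g\in\mathcal H_m$ and $\ell$ is an integer with $2e^7m^2/J\le\ell\le m$, then
$$\|g\|\le e^\theta\|g\|_J+2e^{-4\ell},\qquad\text{where }\theta=\sqrt{8e^7m^2\ell/J}\le2\ell .$$

When $n<N$, most players can be placed by rounding, and the urn is needed only for the rest. This gives the first half of the next theorem. Put $C_0=4e^{18}$; we have not optimized constants.

**Theorem 2 (Sharp extrapolation from $\mathbf{Emp}_N$).** Let $n\ge2$.

(a) If $N\ge C_0M$ and $\epsilon\in(0,1)$, then every $f\in\mathcal H_M$ with $\|f\|\ge\epsilon$ satisfies
$$\|f\|\le e^{C(1+\Psi(\epsilon))}\|f\|_N .$$

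(b) If $N\ge M$ and $\epsilon\le e^{-6}$, then there are a nonnegative $f\in\mathcal H_M$ and a point $x^\star\in\Delta_n$ with $\max_ix_i^\star\ge1/2$ such that
$$f(x^\star)\ge\sqrt\epsilon,\qquad\|f\|_N\le Ce^{-c\Psi(\epsilon)}f(x^\star).$$

## 5. RL algorithm for matching games

For $N\ge M$, let $B(\epsilon)=\exp(2\sqrt{M^3/N})$. For $N\ge C_0M$, one may instead take $B(\epsilon)=e^{C(1+\Psi(\epsilon))}$.

**Lemma 3.** For every $x\in\Delta_n$ and $\epsilon\in(0,1)$ there is a signed measure $\nu$ on $\mathbf{Emp}_N$ such that $\|\nu\|_1\le B(\epsilon)$ and $|f(x)-\int f\,d\nu|\le\epsilon$ for all $f\in\mathcal H_M$.

For a deterministic policy $\pi$ and a state distribution $\mu$, let $\mu\otimes\pi$ be the corresponding state-action distribution. It is an admissible query when $\mu\in\mathbf{Emp}_N$. As functions of $\mu$, the entries of $P(\cdot|\cdot,\cdot,\mu\otimes\pi)$ and $r(\cdot,\cdot,\mu\otimes\pi)$ lie in $\mathcal H_M$.

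**Subroutine $\mathrm{Model}(\pi,\mu,\eta,\delta)$.** Take $\nu$ from Lemma 3 at the point $\mu$ with tolerance $\eta/(4n)$. To estimate an entry, draw $\mu'$ from $|\nu|/\|\nu\|_1$ and query at $\mu'\otimes\pi$. Multiply the observed reward or next-state indicator by $\|\nu\|_1\operatorname{sign}\nu(\mu')$, and average over repetitions. Finally, project each transition row onto the simplex in $\ell_1$, and clip rewards to $[0,1]$.

By Hoeffding's inequality,
$$Cn^4|\mathcal A|\,B(\eta/(4n))^2\,\eta^{-2}\log(n|\mathcal A|/\delta) \tag{4}$$
queries estimate all entries to within $\eta/(2n)$ with probability at least $1-\delta$. Projection at most doubles the error of a row. So the output $(\hat P,\hat r)$ has error at most $\eta$ in every reward, and $\ell_1$ error at most $\eta$ in every row.

**Algorithm 1 (Learning with extrapolated populations).** Set
$$\epsilon_1=\frac{(1-\gamma)^3\epsilon}{8M},\quad K=\lceil\log_2(1/\epsilon_1)\rceil,\quad m_0=\Big\lceil\frac{\log(8\kappa)}{1-d}\Big\rceil,\quad\delta_0=\frac1{12m_0n|\mathcal A|}.$$
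Initialize the candidate sets $\mathcal C(s)=\mathcal A$.

1. Choose any $\mu$ and any deterministic $\pi$ with $\pi(s)\in\mathcal C(s)$ for all $s$. Abort if there is no such $\pi$.
2. For $j=1,\dots,K$, repeat the following $m_0$ times: call $\mathrm{Model}(\pi,\mu,(1-d)2^{-j-1}/\kappa,\,2^{j-K}\delta_0)$ and replace $\mu$ by $\sum_s\mu(s)\hat P(\cdot|s,\pi(s))$.
3. Call $\mathrm{Model}(\pi,\mu,\epsilon_1,\delta_0)$ and compute the optimal Q-function $\hat Q$ of the result.
4. If $\max_a\hat Q(s,a)-\hat Q(s,\pi(s))>(1-\gamma)\epsilon/2$ for some $s$, delete $\pi(s)$ from $\mathcal C(s)$ and return to Step 1. Otherwise output $(\pi,\mu\otimes\pi)$.

**Theorem 3 (Convergence and complexity of Algorithm 1).** Let $N\ge M$, $\epsilon\in(0,1)$ and $\Xi=\frac{Mn|\mathcal A|\kappa}{(1-\gamma)(1-d)}$. Algorithm 1 outputs an $\epsilon$-NE with probability at least $3/4$, and its query count gives
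$$T^\star(\epsilon)\le\Xi^C\epsilon^{-2}e^{4\sqrt{M^3/N}}.$$
If $N\ge C_0M$, it also gives
$$T^\star(\epsilon)\le\Xi^C\epsilon^{-2}e^{C\Psi(\epsilon)}.$$

**Remark 2.** If $\epsilon$ is below the smallest action gap, the output policy belongs to an exact equilibrium. The output distribution is then within $\epsilon$ of that equilibrium, with no term in $1/\sqrt N$. Lemma 3 uses neither assumption. With $|\mathcal S||\mathcal A|$ symbols, it lets the weak simulator estimate the model at an arbitrary $\mathcal L$ in any matching game, including regularized and monotone ones.

**Remark 3.** For $M\le N<C_0M$, the first bound of Theorem 3 matches Theorem 1 whenever $\max\{n,\log(1/\epsilon)\}\ge M$, since both exponents are then of order $M$. We do not prove a matching upper bound in the rest of that window. We also make no claim about running time, because the measure in Lemma 3 comes from a large linear program.

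## 6. Proof of the main results

Let $T_m$ be the Chebyshev polynomial of degree $m$. We use two classical inequalities [13]. Suppose $\deg p\le m$ and $|p|\le1$ on $[0,v]$. Then
$$|p(-t)|\le T_m(1+2t/v)\le e^{2m\sqrt{t/v}}\qquad(t\ge0), \tag{5}$$
$$|p^{(j)}(0)|/j!\le(2/v)^jT_m^{(j)}(1)/j!\le(4m^2/v)^j/(2j)! . \tag{6}$$
The second is V. Markov's inequality. For $v=1$, it shows that the absolute values of the coefficients of $p$ sum to at most $e^{2m}$.

### 6.1 Proof of Lemma 1

By (3), the probability that $(X_1,\dots,X_m)$ equals a given word $\mathbf i$, in which symbol $i$ occurs $\alpha_i$ times, is
$$w_u(\mathbf i)=\frac{\prod_i\prod_{l=0}^{\alpha_i-1}(y_i+lu)}{\prod_{k=0}^{m-1}(1+ku)}.$$
In particular, the sequence is exchangeable.

Write $g$ as the expectation of a function $h$ of $m$ samples. Then $R(u)=\mathbb E\,h(X_{I_1},\dots,X_{I_m})$, where the indices are independent and uniform on $\{1,\dots,J\}$. By exchangeability, we may relabel the distinct indices as $1,2,\dots$ in order of appearance. Hence
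$$R(u)=\sum_{\mathbf i}w_u(\mathbf i)\tilde h(\mathbf i),$$
where each $\tilde h(\mathbf i)$ is an average of values of $h$ and does not depend on $u$. This gives the rational form. Summing out the letters of $\mathbf i$ from last to first gives $\sum_{\mathbf i}|w_u(\mathbf i)|\le\prod_k(1+k|u|)/|1+ku|$, which is the stated bound.

By linearity, it suffices to prove $R(-1/J)=g(y)$ for $g(x)=\prod_i(Jx_i)_{\alpha_i}$ with $|\alpha|\le m$, where $(\cdot)_k$ is the falling factorial. For this $g$, the value $g(Y)$ counts the ordered tuples of $|\alpha|$ distinct players that spell a fixed word with letter counts $\alpha$. Therefore
$$R(u)=(J)_{|\alpha|}\,\frac{\prod_i\prod_{l<\alpha_i}(y_i+lu)}{\prod_{k<|\alpha|}(1+ku)}.$$
At $u=-1/J$ the denominator is $(J)_{|\alpha|}J^{-|\alpha|}\ne0$, and the expression equals $\prod_i(Jy_i)_{\alpha_i}=g(y)$. ∎

### 6.2 Proof of Lemma 2

Fix $y$, and let $R$ and $p$ be as in Lemma 1.

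(a) We use the Bernstein–Walsh argument. The function
$$G(\zeta)=R(-\zeta^2)\prod_{k=1}^{m-1}\frac{1-\sqrt k\,\zeta}{1+\sqrt k\,\zeta}=\frac{p(-\zeta^2)}{\prod_{k=1}^{m-1}(1+\sqrt k\,\zeta)^2}$$
is analytic on $\operatorname{Re}\zeta\ge0$ and at infinity. On the imaginary axis, $-\zeta^2\ge0$ and each factor of the first product has modulus one, so $|G|\le\|g\|_J$ there. The maximum principle at $\zeta=J^{-1/2}$ gives
$$|g(y)|\le\|g\|_J\exp\Big(\sum_{k=1}^{m-1}2\operatorname{artanh}\sqrt{k/J}\Big).$$
The sum is at most
$$J\int_0^{m/J}2\operatorname{artanh}\sqrt t\,dt=J\sum_{l\ge0}\frac{4(m/J)^{l+3/2}}{(2l+1)(2l+3)}\le2\sqrt{m^3/J}.$$

(b) Put $U=\ell/(2m^2)$. For $|u|\le U$ and $k<m$ we have $k|u|\le1/2$. Lemma 1 then gives $|R(u)|\le\prod_k(1+4kU)\le e^\ell$.

Let $R_\ell$ be the Taylor polynomial of $R$ of degree $\ell$ at $0$, and put $v=e^{-7}U$. By Cauchy's estimates,
$$|R(u)-R_\ell(u)|\le e^\ell\sum_{j>\ell}e^{-7j}\le e^{-6\ell}\qquad(|u|\le v).$$
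The lower bound on $\ell$ says that $1/J\le v$, so $\theta=2\ell/\sqrt{vJ}\le2\ell$. Applying (5) to $R_\ell$ on $[0,v]$ yields
$$|g(y)|=|R(-1/J)|\le e^\theta\big(\|g\|_J+e^{-6\ell}\big)+e^{-6\ell}\le e^\theta\|g\|_J+2e^{-4\ell}.\qquad∎$$

### 6.3 Proof of Theorem 2(a)

Let $A=\|f\|\ge\epsilon$ be attained at $x$. If $\lambda<M$, then $A\ge e^{-\lambda}$.

Let $J$ be an integer with $\bar n\le J\le N$, and put $\tau=J/N$. We can write
$$x=(1-\tau)z+\tau y,\qquad y,z\in\Delta_n,\quad(N-J)z\in\mathbb Z^n.$$
This is trivial if $J=N$. Otherwise $n\le J$, so $\sum_i\lfloor Nx_i\rfloor\ge N-J$, and we take for $(N-J)z$ a nonnegative integer vector below $Nx$ with sum $N-J$. The polynomial $g(y')=f((1-\tau)z+\tau y')$ then satisfies
$$\|g\|=A,\qquad\|g\|_J\le\|f\|_N .$$
In each of two cases we choose $J$ and approximate $g$ by a polynomial of low degree.

**Case 1: $\lambda<\rho\bar n$.** Here $\lambda<M$ and $\rho\bar n>1$. Take
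$$J=\bar n,\qquad m=\lceil e^7\rho J\rceil,\qquad\ell=\max\{\lambda,\lceil2e^7m^2/J\rceil\}.$$
Since $m\le2e^7\rho J$ and $\rho\le1/C_0$, we have $\ell\le m\le J$.

Each of the $M$ samples defining $g(y')$ comes from $y'$ with probability $\tau$. Discarding the event that more than $m$ of them do so gives $\tilde g\in\mathcal H_m$ with
$$\|g-\tilde g\|\le(eM\tau/m)^m\le e^{-6m}.$$
Lemma 2(b) applied to $\tilde g$ yields
$$A\le e^\theta\big(\|f\|_N+e^{-6m}\big)+2e^{-4\ell}+e^{-6m}\le e^\theta\|f\|_N+4e^{-4\ell}.$$
The last term is at most $4e^{-3}e^{-\lambda}\le A/2$. Hence $A\le2e^\theta\|f\|_N$, and
$$\theta\lesssim m\sqrt{\lambda/J}+m^2/J\lesssim\rho\sqrt{\bar n\lambda}+\rho^2\bar n.$$

**Case 2: $\lambda\ge\rho\bar n$.** Take
$$J=\max\{\bar n,\lceil C_0\rho\lambda\rceil\},\qquad m=\big\lceil\sqrt{C_0\rho J\lambda}\,\big\rceil .$$
Since $\lceil C_0\rho\lambda\rceil\le\lambda$, we have $m\le J\le N$ and $\rho J\le\lambda$.

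Expand $f(z+t(y'-z))=\sum_{j=0}^Mt^jg_j(y')$. Here $\deg g_j\le j$, and $f\in\mathcal H_M$ implies $\|g_j\|\le2^j\binom Mj\le(2eM/j)^j$. We claim that
$$\|g_j\|\le2A\Big(\frac{2e^4M\max\{\lambda,j\}}{j^2}\Big)^j,\qquad1\le j\le M. \tag{7}$$

If $j>\lambda$, then $\lambda<M$, so $1\le Ae^j$ and (7) follows.

For $j\le\lambda$, restrict $t$ to $[0,v]$ with $v=\lambda/(2e^2M)$. The terms of order above $\lambda$ are absent if $\lambda=M$. Otherwise they sum to at most $\sum_{i>\lambda}e^{-i}\le e^{-\lambda}\le A$. So the truncation at order $\lambda$ is bounded by $2A$ on $[0,v]$. By (6),
$$\|g_j\|\le2A(8e^2M\lambda)^j/(2j)!,$$
and (7) follows from $(2j)!\ge(2j/e)^{2j}$.

Since $M\tau=\rho J\le\lambda$, (7) and the choice of $m$ give $\tau^j\|g_j\|\le2Ae^{-5j}$ for $j>m$. Thus $\tilde g=\sum_{j\le m}\tau^jg_j$ is within $Ae^{-5m}$ of $g$. Put $\theta=2\sqrt{m^3/J}\le2m$. Lemma 2(a) yields
$$A\le e^\theta\big(\|f\|_N+Ae^{-5m}\big)+Ae^{-5m}\le e^\theta\|f\|_N+A/2 .$$
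Finally, $J\le\bar n+C_0\rho\lambda$, so
$$\theta\lesssim1+(\rho\lambda)^{3/4}J^{1/4}\lesssim1+(\rho\lambda)^{3/4}\bar n^{1/4}+\rho\lambda .\qquad∎$$

### 6.4 Proof of Theorem 2(b)

In this subsection, $\lambda$ is an arbitrary integer in $[1,M]$. We construct a nonnegative $f\in\mathcal H_M$ and a point $x^\star$ with a coordinate at least $1/2$ such that
$$f(x^\star)\ge e^{-3\lambda},\qquad\|f\|_N\le Ce^{-c\psi(\lambda)}f(x^\star). \tag{8}$$
The theorem follows by taking $\lambda=\min\{M,\lfloor\frac16\log(1/\epsilon)\rfloor\}$. This is at least one twelfth of the value in (1), so $\psi(\lambda)\ge\Psi(\epsilon)/12$.

Put $M'=\lfloor M/2\rfloor$, $b=\lfloor M/\lambda\rfloor$ and $\sigma(t)=1-(1-t)^b$. The function $\sigma$ is an increasing bijection of $[0,1]$, it lies in $\mathcal H_b$, and
$$\tfrac12\min\{1,bt\}\le\sigma(t)\le bt. \tag{9}$$
If $\deg p\le D$ and the absolute values of the coefficients of $p$ sum to at most $Z$, then $p\circ\sigma\in Z\mathcal H_{Db}$.

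**Lemma 4.** For $w\in(0,1]$ there is a nonnegative $q\in\mathcal H_{M'}$ on $[0,1]$ such that, whenever $t\le w/4$ and $t'\ge w$,
$$q(t)\ge\tfrac12e^{-\lambda/2},\qquad q(t')\le Ce^{-c(Mw+\sqrt{Mw\lambda})}q(t).$$

*Proof.* We may assume that $Mw+\sqrt{Mw\lambda}$ exceeds a large constant, since otherwise $q=1$ works.

If $Mw\ge\lambda$, take $q(t)=\mathbb P(\mathrm{Bin}(M',t)\le M'w/2)$. Markov's inequality gives $q(t)\ge1/2$, and Chernoff's bound gives $q(t')\le e^{-M'w/8}$.

If $Mw<\lambda$, then $\lambda$ is large. Put $D=\lfloor\lambda/16\rfloor$, $s=bw/2\le1/2$ and $p(v)=T_D(1+s-v)^2$. On $[0,1]$ we have $p\le T_D(3/2)^2\le e^{2D}$. By (6),
$$q:=e^{-6D}p\circ\sigma\in\mathcal H_{2Db}\subseteq\mathcal H_{M'}.$$
By (9), $\sigma(t')\ge s$ and $\sigma(t)\le s/2$. Hence $p(\sigma(t'))\le1$, while
$$p(\sigma(t))\ge T_D(1+s/2)^2\ge\max\{1,\tfrac14(1+\sqrt s)^{2D}\}.$$
The claim follows because $6D\le\lambda/2$ and $D\sqrt s\gtrsim\sqrt{Mw\lambda}$. ∎

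Below, $\eta$ is a small absolute constant. Once it is fixed, we may assume that $\psi(\lambda)$ exceeds a large constant, since otherwise $f=1$ satisfies (8).

**A two-stage test.** Call the symbols $1,\dots,n_0$ *light*, where $n_0=\bar n-1$. Let $x^\star$ spread a mass $t^\star\le n_0/(4N)$ evenly over them and put the rest on symbol $n$. The test first finds $k$ light symbols and then measures their total mass. This mass is at least $k/N$ on the grid, but at most $k/(4N)$ at $x^\star$.

Formally, suppose we have nonnegative polynomials $a_I$, indexed by the $k$-sets $I$ of light symbols, such that:

1. $a_I(x)=0$ unless $x_i>0$ for all $i\in I$;
2. $\sum_Ia_I\le1$ on $\Delta_n$;
3. $\sum_I\xi_Ia_I\in e^{\lambda/2}\mathcal H_{M'}$ for all choices of $\xi_I\in[-1,1]$.

Take $q$ from Lemma 4 with $w=k/N$, and define
$$f(x)=e^{-\lambda/2}\sum_Ia_I(x)\,q(x(I)).$$
Conditioning on the $M'$ samples used by $q$ and applying property 3 shows that $f\in\mathcal H_M$. Put $\beta=\sum_Ia_I(x^\star)$. Properties 1 and 2 and Lemma 4 give
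$$f(x^\star)\ge\tfrac12\beta e^{-\lambda},\qquad\|f\|_N\le C\beta^{-1}e^{-c(\rho k+\sqrt{\rho k\lambda})}f(x^\star). \tag{10}$$

**Case 1: $\lambda\le\rho\bar n$.** Here $\psi(\lambda)\le\rho^2\bar n+3\rho\sqrt{\bar n\lambda}\le4\rho\bar n$, so $\rho\bar n$ is large. Take $t^\star=n_0/(4N)$ and $k=\lfloor\rho n_0/100\rfloor$. Let $a_I(x)$ be the probability that $M'$ samples from $x$ contain at least $k$ distinct light symbols, the first $k$ of which form $I$. Properties 1–3 are immediate.

Under $x^\star$, until $k$ light symbols have appeared, each sample is a new one with probability at least $n_0/(8N)$. The expected number of samples needed is therefore at most $8Nk/n_0\le M'/2$. So $\beta\ge1/2$, and (10) gives (8).

**Amplification.** In the remaining cases we choose $k\le\eta\lambda$ and put
$$D=\lfloor\lambda/(4k)\rfloor\ge3,\qquad F(v)=\frac{1-T_D(1-2v)}{2v}.$$
The polynomial $F$ has degree $D-1$, and $F(0)=D^2$. At $v=\sin^2\vartheta$ we have $vF(v)=\sin^2(D\vartheta)\in[0,1]$. By (6), the absolute values of the coefficients of $F$ sum to at most $e^{2D}$. Also,
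$$bD^2\ge M\lambda/(128k^2). \tag{11}$$

**Case 2: $\rho\bar n<\lambda\le\bar n/\rho$.** Put $k_0=\sqrt{\rho\lambda\bar n}$. Then $\rho\lambda\le k_0\le\min\{\lambda,\bar n\}$ and $\psi(\lambda)\le4\sqrt{\rho\lambda k_0}\le4k_0$, so $k_0$ is large. Take $k=\lfloor\eta k_0\rfloor$. Writing $t$ for the total light mass of $x$, define
$$\phi_i(x)=x_i\sum_{l=0}^{b-1}(1-t)^l,\qquad a_I(x)=k!\,F(\sigma(t))^k\prod_{i\in I}\phi_i(x).$$
Here $\phi_i(x)$ is the probability that $i$ is the first light symbol in a block of $b$ samples, so $\sum_i\phi_i=\sigma(t)$.

Property 1 is clear. Property 2 holds because $\sum_Ia_I\le(\sigma F(\sigma))^k\le1$. Using $k$ independent blocks shows that $\sum_I\xi_Ik!\prod_{i\in I}\phi_i\in\mathcal H_{kb}$. Moreover, $F(\sigma)^k\in e^{2Dk}\mathcal H_{k(D-1)b}$. Since $2Dk\le\lambda/2$ and $kDb\le M/4$, property 3 follows.

Choose $t^\star$ with $\sigma(t^\star)=\sin^2(\pi/(2D))\le3/D^2$. By (9) and (11), for small $\eta$,
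$$t^\star\le\frac6{bD^2}\le\frac{768\eta^2\bar n}N\le\frac{n_0}{4N}.$$
At this point $\sigma F(\sigma)=1$. Since $k\le n_0/2$,
$$\beta=\prod_{l<k}(1-l/n_0)\ge e^{-k^2/n_0}\ge e^{-2\eta^2\rho\lambda}\ge e^{-\lambda}.$$
In (10), the gain in the exponent is at least $c\sqrt{\eta/2}\,\sqrt{\rho\lambda k_0}$. The loss $\log(1/\beta)$ is at most $2\eta^2\sqrt{\rho\lambda k_0}$, which is at most half the gain for small $\eta$. This proves (8).

**Case 3: $\lambda>\bar n/\rho$.** Here $\psi(\lambda)\le4\rho\lambda$, and one variable suffices. Take $k=\lfloor\eta\rho\lambda\rfloor\ge2$ and $v_j=\sigma(j/N)$. Since $bk\le N$, (9) gives $v_j\ge bj/(2N)$ for $j\le k$. Define
$$p(v)=v\,\big(F(v)/D^2\big)^k\prod_{j=1}^{k-1}(1-v/v_j).$$
This polynomial has degree $kD$ and vanishes at $v_0,\dots,v_{k-1}$. For $v\in[v_{k-1},1]$, the bound $vF(v)\le1$ and (11) give, for small $\eta$,
$$|p(v)|\le\frac1{D^2}\prod_{j=1}^{k-1}\frac1{D^2v_j}\le\frac1{D^2}\Big(\frac{2eN}{bD^2(k-1)}\Big)^{k-1}\le\frac{(512e\eta)^{k-1}}{D^2}\le\frac{e^{1-k}}{D^2}.$$
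On the other hand, $p'(0)=1$, so (6) gives $\|p\|\ge1/(2k^2D^2)$. Let
$$f(x)=e^{-4kD}\big(p(\sigma(x_1))/\|p\|\big)^2\in\mathcal H_{2kDb}\subseteq\mathcal H_M,$$
and let $x^\star$ be a maximizer supported on two symbols. Then $f(x^\star)=e^{-4kD}\ge e^{-\lambda}$ and $\|f\|_N\le4k^4e^{2-2k}f(x^\star)$. This proves (8). ∎

### 6.5 Proof of Theorem 1

Each part uses two games indexed by a sign $\zeta=\pm1$. Their transitions do not depend on the agent's own state or action, so the optimal actions are those of largest mean reward. Fix an action $a_0$, and let $\mu$ denote the state marginal of $\mathcal L$.

**(a)** Let the reward be $\mathbf 1\{a=a_0\}$, so that $d_1=0$. Put
$$p(t)=\prod_{j=0}^N(t-j/N)\in\mathcal H_{N+1}\subseteq\mathcal H_M,\qquad t_0=\frac1{2N},\qquad\eta=\min\Big\{t_0,\frac d{2\kappa M}\Big\}.$$
Let the next state be $s_1$ with probability $t_0+\zeta\eta\,p(\mu(s_1))$, and $s_2$ otherwise. By (2), $d_3\le2\kappa M\eta\le d$.

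The two games answer all queries identically. Under any policy, the stationary mass $t_\zeta$ of $s_1$ satisfies $t_\zeta=t_0+\zeta\eta\,p(t_\zeta)$. If $t_+=t_-$, then this common value is $t_0$ and $p(t_0)=0$, which is false. So for $\epsilon<|t_+-t_-|$ the games have no common $\epsilon$-NE, and no algorithm succeeds on both.

For (b) and (c), let $f_0$ and $x^\star$ be given by Theorem 2(b). Choose $\omega$ with $0<\omega\le\min\{1,Ce^{-c\Psi(\epsilon)}\}$ and $\|f_0\|_N\le\omega f_0(x^\star)$, replacing $f_0$ by $1$ if necessary. We will check two facts:

- an $\epsilon$-NE determines $\zeta$;
- the answers to any one query have Kullback–Leibler divergence at most $64\epsilon^2\omega^2$ between the two games.

By the first, the transcripts of a successful algorithm are at total variation distance at least $1/2$. By the second, the chain rule and Pinsker's inequality, an algorithm with $T$ queries then needs $64\epsilon^2\omega^2T\ge1/2$. This is the claimed bound.

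**(b)** Put $f=2\epsilon(f_0/f_0(x^\star)+\omega)$. It lies in $\mathcal H_M$ because $2\sqrt\epsilon+2\epsilon\le1$. Also $f>0$ everywhere, $f(x^\star)>2\epsilon$ and $\|f\|_N\le4\epsilon\omega$.

Let the next state always have law $x^\star$. Let the reward be Bernoulli with mean $(1+\zeta f(\mu))/2$ for $a_0$, and mean $(1-\zeta f(\mu))/2$ for every other action. These are matching games of order $M$ with $d_1=d_3=0$.

Every policy has stationary state distribution $x^\star$, where a suboptimal action loses more than $2\epsilon$. So an $\epsilon$-NE has $\pi(a_0|s)>1/2$ if $\zeta=1$, and $\pi(a_0|s)<1/2$ if $\zeta=-1$. A query with $f(\mu)=v$ has divergence
$$v\log\frac{1+v}{1-v}\le4v^2\le64\epsilon^2\omega^2.$$

**(c)** Apply Theorem 2(b) with $n-1$ symbols, which changes $\Psi$ by at most a factor of two. Split a symbol of mass at least $1/2$ under $x^\star$ into two states $s_1,s_2$. Let $\tilde x$ be $x^\star$ with that mass divided evenly, and let $\bar\mu$ be $\mu$ with the two states merged.

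Put $f=\epsilon f_0/f_0(x^\star)\in\sqrt\epsilon\,\mathcal H_M$. Use the reward $\mathbf 1\{a=a_0\}$ and the transition law
$$\tilde x+\zeta f(\bar\mu)(\delta_{s_1}-\delta_{s_2}).$$
Since $\sqrt\epsilon\le1/4$, this is a matching game of order $M$. Its action gap is $1$, $d_1=0$, and $d_3\le2\kappa M\sqrt\epsilon\le d$.

After any transition $\bar\mu=x^\star$. So the stationary state distributions are $\tilde x\pm\epsilon(\delta_{s_1}-\delta_{s_2})$, which are $4\epsilon$ apart in $\ell_1$, and an $\epsilon$-NE determines $\zeta$. On a query, the two transition laws differ by at most $2\epsilon\omega$ at each of two states, both of probability at least $1/8$. Their $\chi^2$ divergence, and hence their Kullback–Leibler divergence, is at most $64\epsilon^2\omega^2$. ∎

### 6.6 Proof of Lemma 3 and Theorem 3

*Proof of Lemma 3.* By the minimax theorem,
$$\min_{\|\nu\|_1\le B(\epsilon)}\ \max_{f\in\mathcal H_M}\Big(f(x)-\int f\,d\nu\Big)=\max_{f\in\mathcal H_M}\big(f(x)-B(\epsilon)\|f\|_N\big).$$
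The right side is at most $\epsilon$, by Lemma 2(a) or Theorem 2(a). The symmetry of $\mathcal H_M$ gives the absolute value. ∎

*Proof of Theorem 3.* The map $\Gamma_1$ is continuous on a connected set and takes finitely many values, so it is constant. This observation is due to Cui and Koeppl [8, Theorem 2]. Hence the set of optimal actions at each state does not depend on $\mathcal L$.

The algorithm makes at most $n|\mathcal A|$ passes. The calls in one pass fail with total probability at most $3m_0\delta_0$. So all calls succeed with probability at least $3/4$, and we work on that event.

Write $\mathcal L^\pi=\mu^\pi\otimes\pi$, and let $e_j=\|\mu-\mu^\pi\|_1$ after stage $j$ of Step 2. Each update applies the $W_1$-contraction $\Gamma_2(\pi,\cdot)$ with an $\ell_1$ error of at most $(1-d)2^{-j-1}/\kappa$. By (2),
$$e_j\le\kappa d^{m_0}e_{j-1}+2^{-j-1}\le e_{j-1}/8+2^{-j-1}.$$
Since $e_0\le2$, induction gives $e_j\le2^{-j}$. In particular, $e_K\le\epsilon_1\le\epsilon$.

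The mean rewards and transition rows of a matching game are $M$-Lipschitz in $\ell_1$. So the model in Step 3 is within $2M\epsilon_1$ of the true model at $\mathcal L^\pi$. Comparing the two Bellman equations gives
$$\|\hat Q-Q^\star_{\mathcal L^\pi}\|_\infty\le\frac{2M\epsilon_1}{(1-\gamma)^2}=\frac{(1-\gamma)\epsilon}4 .$$
Therefore Step 4 never deletes an optimal action, and the algorithm does not abort. At termination, $V^\star_{\mathcal L^\pi}(s)-Q^\star_{\mathcal L^\pi}(s,\pi(s))\le(1-\gamma)\epsilon$ for all $s$. This implies $V^\star_{\mathcal L^\pi}-V^\pi_{\mathcal L^\pi}\le\epsilon$, so the output is an $\epsilon$-NE.

It remains to count queries. We have $\sum_{j\le K}4^j(K-j+1)\lesssim\epsilon_1^{-2}$, so summing (4) gives at most $\Xi^C\epsilon^{-2}B(\epsilon/\Xi^C)^2$ queries. This proves the first bound.

For the second, note that $\psi$ is subadditive, and that $\psi(\ell)\le3\rho^2\bar n+3\ell$ by Young's inequality. Hence $\Psi(\epsilon/\Xi^C)\lesssim\Psi(\epsilon)+\log\Xi$, which completes the proof. ∎

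## 7. Extension: the Coppersmith–Rivlin theorem in every dimension

Let $\Lambda_n(M,N)$ be the supremum of $\|f\|/\|f\|_N$ over nonzero polynomials $f$ of degree at most $M$ on $\Delta_n$.

**Theorem 4 (Norming constant of the regular grid).** For all $n\ge2$ and $N\ge M\ge1$,
$$1+\log\Lambda_n(M,N)\ \asymp\ 1+\frac{M^2}N+\Big(\frac{M^2}N\Big)^{3/4}\min\{n,N\}^{1/4}.$$
In particular, $\Lambda_n(M,N)$ stays bounded if and only if $N\gtrsim M^2\min\{n^{1/3},M\}$.

*Proof.* Since $M\ge\rho\bar n$, the right side is of order $1+\psi(M)$. Also, $\Psi(\epsilon)=\psi(M)$ for $\epsilon\le e^{-M}$. The lower bound is therefore Theorem 2(b).

For the upper bound with $N\ge C_0M$, scale the polynomial into $\mathcal H_M$ and apply Theorem 2(a) with $\epsilon$ sufficiently small. For $N<C_0M$, Lemma 2(a) gives $\log\Lambda_n(M,N)\le2M\le2C_0M^2/N$.

Finally, the right side is bounded exactly when $N\gtrsim M^2\min\{n,N\}^{1/3}$, which is equivalent to the stated condition. ∎
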